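# Stable Partitions for Matrix Chain Products

Claude

*Autonomous unpublished manuscript*

**Abstract:**

An order of multiplying $n-1$ matrices corresponds to a partition of a weighted convex $n$-gon into triangles. Call the partition $k$-stable if every subpolygon with at most $k$ vertices formed by its triangles is partitioned optimally. For $k=4$ these are the stable partitions of Hu and Shing, who observed that they need not be optimum. We determine how far from optimum they can be, under the classical operation count and with no bound on the dimensions. The worst ratio of costs is $\Theta(3^{n/6})$ for $k=4$, and it is $\exp(\Theta(n/k^2))$ uniformly for $4\le k<n$. If $k/\sqrt n$ tends to a constant $\gamma>0$, the worst ratio tends to $e^{1/\gamma^2}$.

## 1. Introduction

Suppose that the product

$$M_1\times M_2\times\cdots\times M_{n-1}$$

is to be computed, where $M_i$ has $w_i$ rows and $w_{i+1}$ columns, and where multiplying a $p\times q$ matrix by a $q\times r$ matrix costs $pqr$. Write $w_1,\dots,w_n$ on the vertices of a convex $n$-gon. The orders of computation correspond to the partitions of the polygon into triangles by non-crossing diagonals, called arcs. Each triangle costs the product of its three weights [7].

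Dynamic programming finds an optimum partition in $O(n^3)$ time [5], and Hu and Shing [7] reduced this to $O(n\log n)$. Linear-time heuristics come within factors $2$, $1.25$ and $1.155$ of the optimum [2][4][6].

In [7], a partition is called *stable* if no exchange of one arc for another lowers its cost. Hu and Shing show that a stable partition need not be optimum (Part I, Corollary 2). Their example is the pentagon with weights $10,11,25,40,12$, which has a stable partition of cost $17550$ and an optimum of $16620$. We ask how large this gap can be, and how many arcs must be exchanged at once to close it.

Call a partition *$k$-stable* if no exchange of at most $k-3$ arcs lowers its cost. Let $R_k(n)$ be the supremum of the ratio of the cost of a $k$-stable partition to the optimum cost, over all $n$-gons with positive integer weights. Local improvements of this kind are used in practice to order tensor contractions [8][10], of which matrix chains are the simplest case. Similar ratios have been studied for travelling salesman tours [3] and for clustering trees [9]. We know of no earlier estimate of the growth of $R_k(n)$.

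In this paper we first show that $R_4(n)=\Theta(3^{n/6})$. We then show that, for all $4\le k<n$,

$$\max\Big\{\frac n{2k^2},\ \frac n{k^2}-\frac1k\Big\}\ \le\ \ln R_k(n)\ \le\ \frac n{k^2}+O\Big(\frac n{k^{7/3}}+\frac1k\Big),\tag{1}$$

with an absolute implied constant. Thus local optimality guarantees a constant factor exactly when $k$ is at least of order $\sqrt n$.

## 2. Pieces, strips and fans

We write $w(v)$ for the weight of a vertex and put $x(v)=1/w(v)$. For a segment $e=uv$, put $\pi(e)=w(u)w(v)$. For a polygon $\Pi$, let $C(\Pi)$ be the optimum cost, $m(\Pi)$ the smallest weight, and $\sigma(\Pi)$ the sum of $\pi$ over all sides. The *fan* at a vertex is the partition joining it to all other vertices. Our upper bounds hold for real weights. Our examples can be taken with rational weights and then scaled to integers.

The triangles of a partition form a tree of maximum degree three, in which two triangles are adjacent if they share an arc. A *piece* $A$ is a connected set of triangles. If it has $|A|$ triangles, it is a subpolygon with $|A|+2$ vertices. A partition is $k$-stable exactly when it is optimum on every piece with at most $k$ vertices. An optimum partition is optimum on every piece.

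Let the arc $uv$ separate the triangles $uvy$ and $uvz$. Comparing the two partitions of this quadrilateral shows that the present one is optimum exactly when

$$x(y)+x(z)\le x(u)+x(v),\tag{2}$$

and that equality means equal costs. A partition is stable, that is, $4$-stable, if (2) holds at every arc.

The first lemma is Chandra's estimate [2]; see also [12].

**Lemma 1.** Every polygon satisfies $C(\Pi)\le m(\Pi)\sigma(\Pi)$. If it has at least four sides, then $m(\Pi)\sigma(\Pi)\le2C(\Pi)$.

*Proof.* The fan at a lightest vertex gives the first inequality. For the second, the triangle on a side $e$ costs at least $m(\Pi)\pi(e)$, and no triangle contains three sides. ■

A *strip* $T_0,T_1,\dots,T_r$, with $r\ge1$, is a path in the tree of triangles. We use the following notation for strips.

- The *tip* $a$ is the vertex of $T_0$ not in $T_1$.
- For $1\le j\le r$, the arc $e_j$ separates $T_{j-1}$ from $T_j$, and $z_j$ is the vertex of $T_j$ not on $e_j$.
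- For $1\le j<r$, the *pivot* $o_j$ is the common end of $e_j$ and $e_{j+1}$, and $f_j$ is the edge of $T_j$ opposite $o_j$.

The ends of $e_{j+1}$ are $o_j$ and $z_j$, so $o_{j+1}$ is one of these two vertices.

Let $p,q$ be the weights of the ends of $e_r$. The strip costs

$$w(a)\pi(e_1)+\sum_{j<r}w(o_j)\pi(f_j)+pq\,w(z_r).$$

The fan at $a$ in the same subpolygon costs $w(a)\big[\sum_{j<r}\pi(f_j)+(p+q)w(z_r)\big]$. The first cost minus the second is

$$w(a)\pi(e_1)+\sum_{j<r}\big(w(o_j)-w(a)\big)\pi(f_j)-w(z_r)\Big[w(a)^2-\big(p-w(a)\big)\big(q-w(a)\big)\Big].\tag{3}$$

A similar exchange appears in [7, Part II, Lemma 9]. We shall need the exact amount saved.

**Lemma 2.** Let $a$ be a lightest vertex of a polygon, and let $z$ be another vertex not joined to $a$ in a partition $P$. Then $az$ can be introduced, removing only the arcs that cross it, at an extra cost of at most

$$w(a)\big[w(a)w(z)-\pi(e)\big],$$

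where $e$ is one of the arcs removed. In particular, the extra cost is at most $w(a)^2w(z)$.

*Proof.* The triangles crossed by $az$ form a strip with tip $a$ and $z_r=z$. Replace it by the fan at $a$, and use (3) with $e=e_1$. ■

**Corollary 1.** Let $a$ be a lightest vertex of a polygon.

(i) If $z\ne a$ and at most one vertex other than $a$ is strictly lighter than $z$, then $az$ is a side or an arc of some optimum partition.

(ii) If the polygon is $a,y_1,\dots,y_r$ with $w(y_1)\le\dots\le w(y_r)$, then the fan at $a$ is optimum.

(iii) If every arc of an optimum partition has $\pi\ge\tau$, then at most three sides have $\pi<\tau$.

*Proof.* (i) An arc $e$ crossing $az$ has $\pi(e)\ge w(a)w(z)$, so Lemma 2 applies at no extra cost.

(ii) Apply (i) to $z=y_2$, remove $y_1$, and repeat.

(iii) We may assume that there are at least four sides. A side not containing $a$ has an end $z$ which is not next to $a$ on the boundary. If $az$ is an arc, then $w(a)w(z)\ge\tau$. If it is not, Lemma 2 and optimality give $w(a)w(z)\ge\pi(e)\ge\tau$. In both cases the side has $\pi\ge\tau$. ■

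Part (i) is contained in Theorem 1 of [7, Part I]. See [11][14] for later discussions of the proofs in [7].

## 3. Stable partitions

Put $\lambda=3^{1/6}$, so that $1.2<\lambda<1.201$. We first bound the speed at which the weights can change along a strip.

**Lemma 3.** If $T$ and $T'$ are triangles at distance $d$ in the tree of a stable partition, then $m(T)\le\lambda^{d+5}m(T')$.

*Proof.* Assume $d\ge1$, and let $T=T_0,\dots,T_d=T'$ be the strip joining them. Let $e_{d+1}\ne e_d$ be an edge of $T_d$ containing a lightest vertex of $T_d$.

For $0\le j\le d$, let $p,q$ be the values of $x$ at the ends of $e_{j+1}$, and let $s$ be its value at the third vertex of $T_j$. Put $\mu=3\lambda^j/m(T_0)$. We claim that the seven inequalities in the first column of the table below hold for both ways of naming $p$ and $q$. For $j=0$ this is clear, since each left side is at most $3/m(T_0)$.

To pass from $j$ to $j+1$, name the ends so that $p$ belongs to $e_{j+2}$, and let $z$ be the value of $x$ at the new vertex. By (2), $0<z\le p+q-s$. The new triple is $(p,z,q)$ or $(z,p,q)$. The other two columns estimate the same seven expressions for these triples.

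| For $(p,q,s)$ | For $(p,z,q)$ | For $(z,p,q)$ |
|---|---|---|
| $p+q-s\le\mu$ | $p+z-q\le2p-s$ | $z+p-q\le 2p-s$ |
| $2p-s\le\lambda\mu$ | $2p-q\le\frac23(3p-q)$ | $2z-q\le2p+q-2s$ |
| $2p+q-2s\le\lambda^2\mu$ | $2p+z-2q\le3p-q-s$ | $2z+p-2q\le3p-2s$ |
| $3p-q-s\le\lambda^3\mu$ | $3p-z-q\le3p-q$ | $3z-p-q\le2(p+q-s)$ |
| $3p-2s\le\lambda^3\mu$ | $3p-2q\le3p-q$ | $3z-2q\le(2p+q-2s)+\frac12(2p-s)$ |
| $3p-q\le\lambda^4\mu$ | $3p-z\le3p$ | $3z-p\le(p+q-s)+(2q+p-2s)$ |
| $3p\le\lambda^5\mu$ | $3p\le3p$ | $3z\le3(p+q-s)$ |

We have

$$\tfrac23\lambda^4\le\lambda^2,\qquad2\le\lambda^4,\qquad\lambda^2+\tfrac12\lambda\le\lambda^4,\qquad1+\lambda^2\le\lambda^5,\qquad3=\lambda^6 .$$

Hence, by the first column, each new expression is at most $\lambda$ times the bound in its own row. This proves the claim. The last row, for $j=d$, gives $3/m(T_d)\le3\lambda^{d+5}/m(T_0)$. ■

**Theorem 1.** For all $n\ge4$,

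$$3^{\lfloor(n-2)/6\rfloor}\le R_4(n)\le9\cdot3^{n/6}.$$

*Proof.* Let $T=abc$ be a triangle of a stable partition of $\Pi$, with $w(a)\le w(b)\le w(c)$. If $bc$ is an arc and $bcz$ is the triangle beyond it, then (2) gives $w(z)\ge w(c)$. Thus $cz$ joins two heaviest vertices of the next triangle, and $\pi(cz)\ge\pi(bc)$. Continuing through the tree, we reach a side $f$ with $\pi(f)\ge\pi(bc)$.

Fix a triangle containing a lightest vertex of $\Pi$. If $T$ is at distance $d$ from it, Lemma 3 shows that $T$ costs at most

$$\lambda^{d+5}m(\Pi)\pi(f)\le\lambda^{d+5}C(\Pi).$$

Number the triangles $0,1,\dots,n-3$ in order of distance. Triangle $i$ is at distance at most $i$, so the ratio is at most

$$\sum_{i=0}^{n-3}\lambda^{i+5}<\frac{\lambda^{n+3}}{\lambda-1}<9\lambda^n .$$

For the lower bound we describe a strip by the values of $x$. Start with $T_0=(0,3;0)$ and continue with

$$(3,0;1),\quad(3,1;4),\quad(3,4;6),\quad(4,6;7),\quad(6,7;9),\quad(6,9;0).$$

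Each triangle shares its first two vertices with the preceding one, and its third vertex is new. Repeat these six triples multiplied by $3$, then by $9$, and so on, stopping at $T_{n-3}$. At the first seven arcs, (2) reads

$$1\le3,\quad4\le4,\quad7\le7,\quad10\le10,\quad13\le13,\quad7\le15,\quad9\le9,$$

and the later conditions are multiples of these. Now add $\varepsilon>0$ to every value. This preserves (2), so we obtain a stable partition of an $n$-gon.

Let $X$ be the largest original value. Since $T_{6i-1}$ contains $3^{i+1}$, we have $X\ge3^{1+\lfloor(n-2)/6\rfloor}$. The triangle $T_0$ alone costs $\varepsilon^{-2}/(3+\varepsilon)$. Only one side joins two former zeros, so Lemma 1 bounds the optimum by $(\varepsilon^{-2}+O(\varepsilon^{-1}))/X$. Letting $\varepsilon\to0$ gives $R_4(n)\ge X/3$. ■

## 4. A costly $k$-stable partition

Our example is a chain of fans whose centers become gradually heavier. The next lemma shows when replacing a center by a lighter one saves nothing.

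**Lemma 4.** Let $a,y_1,\dots,y_r,g$ be a polygon in which $x(y_1)\le x(g)$ and

$$x(a)-x(g)=\delta>0,\qquad x(y_j)-x(y_{j+1})=\delta\quad(1\le j<r).$$

Then the fans at $a$ and at $g$ are both optimum. The fan at $a$ remains optimum if $w(g)$ is increased.

*Proof.* Let $Q_s$ be the partition which joins $a$ to $y_1,\dots,y_s$ and $g$ to $y_s,\dots,y_r$. Then $Q_1$ is the fan at $g$ and $Q_r$ is the fan at $a$. We obtain $Q_{s+1}$ from $Q_s$ by replacing $gy_s$ with $ay_{s+1}$, and equality holds in (2). So all the $Q_s$ have the same cost.

We show by induction on $r$ that this cost is optimum. The case $r=1$ is trivial. For $r\ge2$, take an optimum partition. There are two cases.

(i) It contains $gy_1$. Then $Q_1$ is optimum, by Corollary 1(ii) applied to $g,y_1,\dots,y_r$.

(ii) It does not contain $gy_1$. Then any arc crossing $ay_2$ is some $y_1y_j$ with $j>2$, and has $\pi\ge w(a)w(y_2)$. By Lemma 2, some optimum partition contains $ay_2$. Removing $y_1$ and using induction, we see that $Q_r$ is optimum.

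Finally, every partition has a triangle on the side $y_rg$. As $w(g)$ increases, its cost therefore grows at a rate of at least $w(a)w(y_r)$. The cost of the fan at $a$ grows at exactly this rate. ■

**Theorem 2.** For $4\le k<n$,

$$R_k(n)\ge\Big(1+\frac1{k-2}\Big)^{\lfloor(n-2)/(k-1)\rfloor}.$$

*Proof.* Put $N=k-2$, $b=\lfloor(n-2)/(k-1)\rfloor\ge1$ and $t=n-1-b(k-1)\ge1$. Choose $0<\eta<1/N$. The vertices of the polygon, in cyclic order, are

$$c_0,\ \ y_{1,1},\dots,y_{1,N},\ \ \dots,\ \ y_{b,1},\dots,y_{b,N},\ \ v_1,\dots,v_t,\ \ c_b,\dots,c_1 .$$

Their weights are given by

$$x(c_i)=(1+\eta)^{-i},\qquad x(y_{i,j})=(1-j\eta)\,x(c_i),\qquad x(v_j)=x(y_{b,N}).$$

The partition $P$ is a strip in which *links* alternate with fans. The $i$-th link is the triangle $c_{i-1}y_{i,1}c_i$. For $i<b$, it is followed by the fan joining $c_i$ to $y_{i,1},\dots,y_{i,N},y_{i+1,1}$, which has $N$ triangles. The last fan joins $c_b$ to $y_{b,1},\dots,y_{b,N},v_1,\dots,v_t$.

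Each fan is optimum in its own subpolygon. For the last fan this is Corollary 1(ii). For the others, use the last assertion of Lemma 4 with $a=c_i$ and $\delta=\eta x(c_i)$, noting that

$$x(y_{i+1,1})<x(c_i)-\delta=x(y_{i,1}).$$

Now consider a piece with at most $k$ vertices, and hence at most $N$ triangles. If it contains no link, it lies in a fan and is optimum. Otherwise it contains exactly one link, say the $i$-th, and at most $N-1$ triangles from each neighboring fan. So it does not contain $y_{i-1,1}$ and does not extend beyond $y_{i,N}$.

Since $1-2\eta<(1-\eta)/(1+\eta)$, the three lightest vertices of this piece are $c_{i-1}$, $c_i$ and $y_{i,1}$. By Corollary 1(i), some optimum partition of the piece contains $c_{i-1}y_{i,1}$. On one side of this segment lies a piece of the preceding fan, or nothing. On the other lies a polygon $c_{i-1},y_{i,1},\dots,y_{i,r},c_i$, on which $P$ is the fan at $c_i$. This fan is optimum by Lemma 4 with $\delta=\eta x(c_i)$. Thus $P$ is $k$-stable.

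Let $\eta\to1/N$, and write $H=w(y_{b,N})$. The weights of the $y_{i,N}$ and the $v_j$ are of order $H\to\infty$, and the other weights stay bounded. Since $N\ge2$ and $w(c_0)=1$, Lemma 1 bounds the optimum by $tH^2+O(H)$. The last $t$ triangles of $P$ cost $t(1+\eta)^bH^2$. Hence $R_k(n)\ge(1+1/N)^b$. ■

## 5. The general $k$-stable partition

The upper bound has three steps. We show that a light vertex can be found near every arc (Corollary 2). We cut the partition into small pieces along arcs whose total product is small (Lemma 7). We then compare each piece with the optimum by means of the nearby light vertex (Lemma 8).

**Lemma 5.** Let $T_0,\dots,T_L$ be a strip which is an optimum partition of its subpolygon. Suppose that its tip is a lightest vertex and has weight $1$. Put

$$\theta_j=x(o_j)\big(1-x(o_j)\big),\qquad S_r=\theta_1+\dots+\theta_{r-1}.$$

(i) For $1\le r\le L$, we have $x(z_r)\le1-S_r$. In particular, $S_L<1$.

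(ii) Of two consecutive pivots $o_j,o_{j+1}$, at least one has $x>1/3$.

*Proof.* Put

$$s_r=\pi(e_1)+\sum_{j<r}\big(w(o_j)-1\big)\pi(f_j)\ \ge1 .$$

The strip $T_0,\dots,T_r$ is optimum, so (3) is at most zero. If $p,q$ are the weights of the ends of $e_r$, this says that

$$s_r\le w(z_r)(p+q-pq)\le w(z_r).\tag{4}$$

For $r<L$, take $p=w(o_r)$. The middle term of (4) then equals $\pi(e_{r+1})-(w(o_r)-1)\pi(f_r)$, so $s_{r+1}\le\pi(e_{r+1})$. Also $s_1=\pi(e_1)$.

Since $\pi(f_j)=\pi(e_j)\pi(e_{j+1})/w(o_j)^2$, we obtain

$$s_{j+1}-s_j=\theta_j\,\pi(e_j)\pi(e_{j+1})\ge\theta_js_js_{j+1}.$$

Thus $1/s_j-1/s_{j+1}\ge\theta_j$. Summing and using (4) gives $x(z_r)\le1/s_r\le1-S_r$, which is (i).

By (4), $p+q-pq>0$. So the values of $x$ at the ends of each arc have sum greater than $1$. If $o_j\ne o_{j+1}$, these two pivots are the ends of $e_{j+1}$, and (ii) follows. If $o_j=o_{j+1}=o$, let $u,u',u''$ be the other ends of $e_j,e_{j+1},e_{j+2}$. By (2),

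$$x(o)+1\ge x(o)+x(u')\ge x(u)+x(u'')>2-2x(o),$$

so $x(o)>1/3$. ■

For a positive integer $L$, put $h=\lceil L^{2/3}\rceil$ and $\ell=L-20h-3$. Call $L$ *large* if $\ell\ge L/2$. All but finitely many $L$ are large, and for these we define

$$\beta(L)=\frac1{\ell^2-L}=\frac{1+O(L^{-1/3})}{L^2}.$$

**Lemma 6.** Let $L$ be large, and let $T_0,\dots,T_L$ be a strip which is an optimum partition of its subpolygon. Then, for some $j$ with $1\le j\le L$,

$$m(T_j)\le e^{j\beta(L)}m(T_0).$$

*Proof.* We may assume that $m(T_j)>m(T_0)$ for all $j\ge1$. Then the tip is the lightest vertex, and we scale its weight to $1$. Write $d(v)=1-x(v)$. It suffices to find a pivot with $d(o_j)\le j/\ell^2$, because then

$$\ln m(T_j)\le w(o_j)-1=\frac{d(o_j)}{1-d(o_j)}\le j\beta(L).$$

Suppose instead that $d(o_j)>j/\ell^2$ for all $1\le j<L$.

By Lemma 5(ii), one of $\theta_{2i-1},\theta_{2i}$ exceeds $(2i-1)/(3L^2)$ for each $i\le h$. Therefore

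$$S_{2h+1}>\frac{h^2}{3L^2}\ge\frac1{3h}.$$

By Lemma 5(i), $d(z_r)>1/(3h)$ for every $r\ge2h+1$.

Let $t$ be the largest index such that $o_{2h+1}=\dots=o_t$, and call this vertex $o$. Every later pivot is some $z_r$ with $r\ge t$. So each pair of consecutive later indices contributes more than $1/(9h)$ to $S_L$. Since $S_L<1$, there are fewer than $18h$ later indices, and $t\ge L-18h$.

Thus $o$ is the pivot at least $L-20h=\ell+3$ times in succession. Lemma 5 gives

$$x(o)>\tfrac13,\qquad(\ell+3)\,x(o)\,d(o)<1 .$$

These imply $d(o)<3/(\ell+3)$, that is, $x(o)>\ell/(\ell+3)$. Using the second inequality again, we get

$$d(o_t)<\frac1\ell\le\frac t{\ell^2},$$

a contradiction. ■

From now until the end of the proof of Theorem 3, $P$ is a $k$-stable partition of an $n$-gon $\Pi$, and $n>k$. Put $K=\lfloor(k-2)/5\rfloor$. We assume that $K$ and $k-3$ are both large, which implies $K>12$. Put

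$$\rho=\exp\big(n\beta(k-3)+k\beta(K)\big).$$

Fix a *root* triangle $T_0$ containing a lightest vertex of $\Pi$.

**Corollary 2.** On any path $T_0,\dots,T_D$ from the root, there is an index $i>D-K$ with $m(T_i)\le\rho\,m(\Pi)$.

*Proof.* Start at $i=0$. While $D-i\ge k-3$, apply Lemma 6 to $T_i,\dots,T_{i+k-3}$, which has $k$ vertices, and advance to the triangle that it supplies. Afterwards, while $D-i\ge K$, do the same with $L=K$. The first stage advances at most $n$ places in total, and the second at most $k$. ■

We shall use the familiar fact that a piece with more than $3K$ triangles has an arc with at least $K$ triangles on each side. Otherwise, direct each edge of its tree away from the side with fewer than $K$ triangles. Some triangle has no outgoing edge, and counting from it gives at most $1+3(K-1)$ triangles. By repeated cutting, any piece $Y$ can therefore be divided into at most $\max(1,|Y|/K)$ pieces of at most $3K$ triangles each.

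**Lemma 7.** The partition $P$ can be cut along arcs into pieces of at most $4K$ triangles so that the sum $\Gamma$ of $\pi$ over the cut arcs satisfies

$$\Gamma\le\frac{4\,\sigma(\Pi)}{K-12}.$$

*Proof.* Examine the arcs in nondecreasing order of $\pi$. Cut an arc if the current piece containing it has more than $4K$ triangles, with at least $K$ on each side of the arc. By the fact above, every final piece has at most $4K$ triangles.

Fix $\tau>0$. Call a segment *heavy* if $\pi\ge\tau$, and *light* otherwise. We claim that at most a fraction $4/K$ of the heavy arcs are cut.

Consider the moment when all light arcs have been examined. Let $X$ be a current piece with $|X|>4K$; only such pieces will be cut again. Each light arc inside $X$ was left uncut, so it separates from $X$ a part with fewer than $K$ triangles. Two such parts cannot cover $X$, so any two are nested or disjoint. Removing the maximal parts leaves a nonempty piece $Y$. All arcs inside $Y$ are heavy, and each removed part is attached along a light side of $Y$.

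Divide $Y$ into at most $\max(1,|Y|/K)$ pieces of at most $3K$ triangles. Each is optimally partitioned, so it has at most three light sides by Corollary 1(iii). Hence

$$|X|\le|Y|+3\max(K,|Y|).$$

Since $|X|>4K$, this forces $|Y|>K$, and so $|X|\le4|Y|$.

The final pieces within $X$ have at least $K$ triangles each. The number of further cuts in $X$ is therefore at most

$$\frac{4|Y|}K-1\le\frac4K\big(|Y|-1\big).$$

There are $|Y|-1$ heavy arcs inside $Y$, so summing over $X$ proves the claim. Integrating the claim over $\tau$ gives

$$\Gamma\le\frac4K\sum_{e\text{ an arc of }P}\pi(e).\tag{5}$$

Let $A$ be a final piece. By rooting its tree, we can assign to each arc $e$ inside $A$ a different triangle containing it. That triangle costs at least $m(A)\pi(e)$. Since $P$ is optimum on $A$, Lemma 1 shows that the sum of $\pi$ over the arcs inside $A$ is at most $\sigma(A)$.

The numbers $\sigma(A)$ add up to $\sigma(\Pi)+2\Gamma$. Thus the sum in (5) is at most $\sigma(\Pi)+3\Gamma$, and the lemma follows. ■

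Let $A$ be a polygon with a distinguished side $uv$. Write $F(A,t)$ for the optimum cost of the polygon obtained by inserting a new vertex of weight $t$ between $u$ and $v$. Clearly

$$F(A,t')\le(t'/t)\,F(A,t)\qquad\text{for }t'\ge t.\tag{6}$$

**Lemma 8.** Let a diagonal $uv$ divide a polygon $\Omega$ into $A$ and $B$, and let $a$ be a lightest vertex of $B$.

(i) If $uv$ belongs to an optimum partition of $\Omega$, then $C(A)\le F(A,w(a))$.

(ii) If $a$ is a lightest vertex of $\Omega$, then $F(A,w(a))+C(B)\le C(\Omega)+3w(a)\pi(uv)$.

*Proof.* Contracting a side of a partitioned polygon destroys the triangle on that side and leaves a partition of the smaller polygon. We use this in both of the following cases.

*Case 1: $a\ne u,v$.* The segments $au$ and $av$ divide $B$ into the triangle $auv$ and two polygons $B_1,B_2$. Either of these may be a single side, of cost zero.

Take an optimum partition of $B$, and contract into $a$ all vertices outside $B_1$. This gives a partition of $B_1$. Each surviving triangle has at least two vertices in $B_1$ other than $a$, and its cost has not increased. Do the same for $B_2$. No triangle survives both times, so $C(B_1)+C(B_2)\le C(B)$. Under the hypothesis of (i),

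$$C(A)+C(B)=C(\Omega)\le F(A,w(a))+C(B_1)+C(B_2),$$

and (i) follows.

For (ii), use Lemma 2 to introduce $au$ and then $av$, where they are absent, into an optimum partition of $\Omega$. This gives

$$F(A,w(a))+C(B_1)+C(B_2)\le C(\Omega)+w(a)^2\big(w(u)+w(v)\big)\le C(\Omega)+2w(a)\pi(uv).$$

Now use $C(B)\le C(B_1)+C(B_2)+w(a)\pi(uv)$.

*Case 2: $a$ is an end of $uv$, say $a=u$.* Contracting the new vertex into $u$ proves (i). For (ii), Lemma 2 gives $C(A)+C(B)\le C(\Omega)+w(a)\pi(uv)$. Adding one triangle to $A$ gives $F(A,w(a))\le C(A)+w(a)\pi(uv)$. ■

**Theorem 3.** If $K$ and $k-3$ are large, then every $k$-stable partition $P$ of $\Pi$ costs at most

$$\rho\Big(1+\frac{24}{K-12}\Big)C(\Pi).$$

*Proof.* Write $m=m(\Pi)$. Cut $P$ as in Lemma 7, and let $A_0$ be the piece containing the root. Every other piece $A$ has one cut arc leading toward the root, which we take as its distinguished side.

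Consider the path from the root to the triangle just outside this side. Let $B$ consist of its last $K$ triangles, or of the whole path if it is shorter. By Corollary 2, $m(B)\le\rho m$. The piece $A\cup B$ has at most $5K+2\le k$ vertices, so $P$ is optimum on it. By Lemma 8(i) and (6), the cost of $P$ on $A$ is

$$C(A)\le F(A,m(B))\le\rho\,F(A,m).\tag{7}$$

Now remove the pieces other than $A_0$ one at a time, always taking a leaf of the remaining tree of pieces. The root is never removed, so Lemma 8(ii) applies at each step with $w(a)=m$. Adding these inequalities and using Lemmas 7 and 1, we obtain

$$C(A_0)+\sum_{A\ne A_0}F(A,m)\le C(\Pi)+3m\Gamma\le\Big(1+\frac{24}{K-12}\Big)C(\Pi).$$

Since $P$ is also optimum on $A_0$, (7) shows that its total cost is at most $\rho$ times the left side. ■

**Theorem 4.** The inequalities (1) hold for all $4\le k<n$. In particular, $\ln R_k(n)=\Theta(n/k^2)$, with absolute constants.

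*Proof.* The exponent $b$ in Theorem 2 satisfies $b\ge1$ and $b\ge n/k-1$, and hence $b\ge n/(2k)$. Also $\ln(1+1/(k-2))\ge1/k$. This gives the lower bound.

For all $k$ above an absolute constant, Theorem 3 gives

$$\ln R_k(n)\le n\beta(k-3)+k\beta(K)+\frac{24}{K-12}=\frac n{k^2}+O\Big(\frac n{k^{7/3}}+\frac1k\Big).$$

For the finitely many remaining $k$, Theorem 1 gives $\ln R_k(n)\le\ln R_4(n)=O(n)$, which the error term absorbs. The last assertion follows because $1/k<n/k^2$. ■

**Corollary 3.** Let $n\to\infty$, with $4\le k=k(n)<n$.

(i) $R_k(n)$ stays bounded if and only if $k=\Omega(\sqrt n)$.

(ii) $R_k(n)\to1$ if and only if $k/\sqrt n\to\infty$.

(iii) If $k/\sqrt n\to\gamma$, where $0<\gamma<\infty$, then $R_k(n)\to e^{1/\gamma^2}$.

*Proof.* Parts (i) and (ii) follow from $\ln R_k(n)=\Theta(n/k^2)$. In (iii), both bounds in (1) tend to $1/\gamma^2$. ■

## 6. Conclusion

The fan at a lightest vertex always costs at most twice the optimum, yet a partition that no single exchange improves can cost $\Theta(3^{n/6})$ times the optimum. Exchanging any fixed number of arcs still leaves an exponential worst-case ratio. Local optimality matches the factor two of the fan when $k$ reaches $(1+o(1))\sqrt{n/\ln2}$.

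These are worst-case statements about the quality of local optima. The examples use large dimensions, and we have not estimated the number of exchanges needed to reach a local optimum. For each fixed $k\ge5$, the exact exponential growth rate of $R_k(n)$ remains open.

## References

1. T. M. Chan and S. Har-Peled, "Approximation Algorithms for Maximum Independent Set of Pseudo-Disks," Discrete Comput. Geom., Vol. 48, 2012, pp. 373–392.

2. A. K. Chandra, "Computing Matrix Chain Products in Near-Optimal Time," IBM Research Report RC 5625, 1975.

3. B. Chandra, H. Karloff and C. Tovey, "New Results on the Old k-opt Algorithm for the Traveling Salesman Problem," SIAM J. Comput., Vol. 28, 1999, pp. 1998–2029.

4. F. Y. Chin, "An O(n) Algorithm for Determining a Near-Optimal Computation Order of Matrix Chain Products," Comm. ACM, Vol. 21, 1978, pp. 544–549.

5. S. S. Godbole, "On Efficient Computation of Matrix Chain Products," IEEE Trans. Computers, Vol. C-22, 1973, pp. 864–866.

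6. T. C. Hu and M. T. Shing, "An O(n) Algorithm to Find a Near-Optimum Partition of a Convex Polygon," J. Algorithms, Vol. 2, 1981, pp. 122–138.

7. T. C. Hu and M. T. Shing, "Computation of Matrix Chain Products, Part I, Part II," Report STAN-CS-81-875, Stanford University, 1981. Journal versions: SIAM J. Comput., Vol. 11, 1982, pp. 362–373, and Vol. 13, 1984, pp. 228–251. Statement numbers refer to the report.

8. C. Huang et al., "Classical Simulation of Quantum Supremacy Circuits," arXiv:2005.06787, 2020.

9. H. Jowhari, "Hierarchical Clustering via Local Search," arXiv:2405.15983, 2024.

10. G. Kalachev, P. Panteleev and M.-H. Yung, "Multi-Tensor Contraction for XEB Verification of Quantum Circuits," arXiv:2108.05665, 2021.

11. T. Le and D. Gusfield, "Matrix Chain Multiplication and Polygon Triangulation Revisited and Generalized," arXiv:2104.01777, 2021.

12. F. López, L. Karlsson and P. Bientinesi, "On the Parenthesisations of Matrix Chains: All are Useful, Few Are Essential," arXiv:2303.17352, 2023.

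13. N. H. Mustafa and S. Ray, "Improved Results on Geometric Hitting Set Problems," Discrete Comput. Geom., Vol. 44, 2010, pp. 883–895.

14. O. Schwartz and E. Weiss, "Revisiting 'Computation of Matrix Chain Products'," SIAM J. Comput., Vol. 48, 2019, pp. 1481–1486.
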